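\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\title{A short proof of the complexity bound for Adagrad\\
  on nonconvex problems with bound constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\inbox}[1]{\par\medskip\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\al}[1]{{\footnotesize\textsf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\kB}{\kappa_{\mathrm{B}}}
\newcommand{\kadag}{\kappa_{\mathrm{adag}}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\half}{\tfrac{1}{2}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator*{\average}{average}

\begin{document}

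\maketitle

\begin{abstract}
A short proof is given of a theorem by Gratton, Jerad and Toint on a
trust-region extension of Adagrad that accepts bounds on the variables and
indefinite Hessian approximations. The theorem states that, on smooth nonconvex
problems, the average squared criticality measure after $k$ iterations is
$\calO(1/k)$. Earlier proofs begin by establishing a Cauchy-type decrease of the
quadratic model. We show that this stage can be omitted: it is enough to know that
the Cauchy step is no worse than the linear step from which it is computed. The
theorem then follows from one telescoping sum. The hypotheses are unchanged, and
the resulting constant never exceeds the original one.
\end{abstract}

\section{Introduction}

Adagrad \cite{DHS11,MS10} is one of the basic methods of machine learning, and one
of its attractions is that it chooses its stepsizes without evaluating the
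objective function. It can be read as a trust-region method \cite{GJT22}, and
Gratton, Jerad and Toint \cite{GJT24} used this reading to design an algorithm,
\al{ASTR1B}, which adds bound constraints and curvature information. Their main
result \cite[Theorem~3.1]{GJT24} bounds the average squared criticality measure
over iterations $0$ to $k$ by $\kadag/(k+1)$, for an explicit constant $\kadag$. It
requires neither convexity nor bounded gradients. The purpose of this note is to
prove that result, constant included, by a simpler argument.

The original proof has three stages. The first derives two lower bounds on the
decrease of the linear model, by distinguishing five cases
\cite[Lemma~2.1]{GJT24}. The second combines them into a sufficient decrease of
the quadratic model at a generalized Cauchy point \cite[Lemma~2.2]{GJT24}. The
third sums over the iterations, splits according to the size of the sum, and
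solves a transcendental inequality with the Lambert function. The recent revision
\cite{GJKT26} keeps this structure.

The closest later analysis, and the simplest we know that covers both bounds and
curvature, is due to Bellavia, Gratton, Morini and Toint \cite{BGMT26}. It concerns
a stochastic relative of \al{ASTR1B} based on the projected gradient. It shortens
the third stage, replacing the Lambert function by a tangent to the logarithm, a
device also used in \cite{Sera26}. The first two stages remain: two bounds on the
linear model are proved by cases and then turned into a Cauchy decrease
\cite[Lemma~3.1]{BGMT26}.

Our main observation is that \emph{no decrease of the quadratic model needs to be
proved}. All these analyses already tolerate an error proportional to the squared
trust-region radius, and the entire curvature term of the model is an error of that
size. We may therefore compare the step directly with the linear step. This removes
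the second stage, and with it one of the two bounds of the first. The other bound
takes one line, with no cases, once the radius is replaced by a lower estimate that
does not exceed one. What is left telescopes, variable by variable. The shortcut
also improves the constant, since the Cauchy estimate is where the earlier proofs
lose a factor equal to the ratio of the curvature bound to the smallest weight.

The tools we use are not new. Bounding a minimum along a segment by the value at a
prescribed point is routine for the Frank-Wolfe method with linesearch
\cite{Jagg13}. Our bound on the linear model is the one-dimensional form of a
classical monotonicity property of the criticality measure
\cite[Chapter~12]{CGT00}. For unconstrained first-order Adagrad, the logarithmic
estimate of the squared steps is standard \cite{WWB19}, the sum of the weights is
bounded in \cite[Lemma~A.10]{LNEN22}, and the weights and their logarithms are
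telescoped, in matrix form, in \cite[Section~3]{GT26}. The final tangent inequality
is taken from \cite[Lemma~3.2]{BGMT26}. Our contribution is the direct reduction of
the bound-constrained, second-order algorithm to this elementary calculation.

Section~\ref{algo-s} recalls the algorithm and proves the only lemma we need.
Section~\ref{adag-s} establishes the complexity bound, and Section~\ref{proj-s}
carries it over to the projected-gradient variant. Section~\ref{concl-s} concludes.

\section{A trust-region method with bound constraints}\label{algo-s}

We wish to solve
\begin{equation}\label{problem}
\min_{x\in\calF} f(x), \qquad
\calF=\{x\in\R^n \mid \ell_i\le x_i\le u_i,\ i=1,\dots,n\},
\end{equation}
where the bounds $\ell_i\le u_i$ may be infinite. The norm $\|\cdot\|$ is
Euclidean, and $x_{i,k}$ is the $i$-th component of a vector $x_k$. The hypotheses
on $f$ and on the Hessian approximations $B_k$ are those of
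\cite[Theorem~3.1]{GJT24}, whose labels we keep.
\begin{description}
\item[AS.1:] $f:\R^n\to\R$ is of class $C^1$, with gradient $g$.
\item[AS.2:] For some $L\ge0$, $\|g(x)-g(y)\|\le L\|x-y\|$ whenever $x,y\in\R^n$.
\item[AS.3:] $f$ is bounded below on $\calF$ by a constant $\flow$.
\item[AS.5:] For some $\kB\ge1$, $\|B_k\|\le\kB$ at every iteration.
\end{description}

At an iterate $x_k\in\calF$, write $g_k=g(x_k)$ and let
\[
r_{i,k}=
\begin{cases}
x_{i,k}-\ell_i & \text{if } g_{i,k}>0,\\
u_i-x_{i,k}    & \text{if } g_{i,k}<0,\\
+\infty        & \text{if } g_{i,k}=0
\end{cases}
\]
be the room available to the $i$-th variable in the downhill direction. The
criticality measure of \cite{GJT24} is $\|\chi_k\|$, where
\begin{equation}\label{chi-def}
\chi_{i,k}=|g_{i,k}|\min[1,r_{i,k}].
\end{equation}
It vanishes exactly at the first-order critical points of \eqref{problem}, and it
equals $\|g_k\|$ if there are no bounds. In this notation, the algorithm reads as
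follows.\footnote{The formula for $s^L_{i,k}$ in \cite{GJT24} contains a stray
summation sign, which is removed in \cite{GJKT26}.}

\inbox{\medskip
\textbf{Algorithm 2.1: \textsf{ASTR1B}} \cite{GJT24}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0\in\calF$ and $\tau\in(0,1]$, and let $k=0$.
\item[Step 1: Trust region.] Evaluate $g_k$, choose weights $w_{i,k}>0$, and let
  $\Delta_{i,k}=\chi_{i,k}/w_{i,k}$ for each $i$.
\item[Step 2: Model.] Choose a symmetric matrix $B_k$ and let
  $m_k(s)=g_k^Ts+\half s^TB_ks$.
\item[Step 3: Step.] The linear step $s_k^L$ has components
  \begin{equation}\label{sL-def}
  s^L_{i,k}=-\sgn(g_{i,k})\min[\Delta_{i,k},r_{i,k}].
  \end{equation}
  The Cauchy step is $s_k^Q=\gamma_ks_k^L$, where
  \[
  \gamma_k=\min\left[1,\frac{|g_k^Ts_k^L|}{(s_k^L)^TB_ks_k^L}\right]
  \ \text{ if } (s_k^L)^TB_ks_k^L>0,
  \qquad \gamma_k=1\ \text{ otherwise.}
  \]
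  Take any $s_k$ satisfying
  \begin{equation}\label{step}
  x_k+s_k\in\calF,\qquad
  |s_{i,k}|\le\Delta_{i,k}\ \text{ for each } i,\qquad
  m_k(s_k)\le\tau\,m_k(s_k^Q).
  \end{equation}
\item[Step 4: Update.] Let $x_{k+1}=x_k+s_k$, and repeat from Step~1 with $k+1$ in
  place of $k$.
\end{description}}

Since $g_k^Ts_k^L\le0$, the number $\gamma_k$ minimizes $m_k(\gamma s_k^L)$ over
$\gamma\in[0,1]$. In particular,
\begin{equation}\label{QL}
m_k(s_k^Q)\le m_k(s_k^L).
\end{equation}
This is all we shall use about the Cauchy step.

\inbox{\begin{lemma}\label{descent-l}
Under AS.1, AS.2 and AS.5, every iteration of \al{ASTR1B} satisfies
\begin{equation}\label{descent}
f(x_{k+1})-f(x_k)\le\tau\,g_k^Ts_k^L+(\kB+L)\|\Delta_k\|^2 .
\end{equation}
\end{lemma}}

\begin{proof}
AS.1 and AS.2 give $f(x_{k+1})-f(x_k)\le g_k^Ts_k+\half L\|s_k\|^2$. Both $s=s_k$ and
$s=s_k^L$ satisfy $\|s\|\le\|\Delta_k\|$, and so
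$|m_k(s)-g_k^Ts|\le\half\kB\|\Delta_k\|^2$ by AS.5. Hence, by \eqref{step},
\eqref{QL} and $\tau\le1$,
\begin{align*}
f(x_{k+1})-f(x_k)
&\le m_k(s_k)+\half(\kB+L)\|\Delta_k\|^2\\
&\le \tau\,m_k(s_k^L)+\half(\kB+L)\|\Delta_k\|^2\\
&\le \tau\,g_k^Ts_k^L+(\kB+L)\|\Delta_k\|^2. \qedhere
\end{align*}
\end{proof}

The value $m_k(s_k^L)$ may well be positive. Inequality \eqref{QL} would therefore
not suffice for a classical trust-region method, whose acceptance test needs a
predicted decrease. There is no such test here, and the only price is a factor of two
in front of $\|\Delta_k\|^2$.

\section{Complexity with Adagrad-like weights}\label{adag-s}

Fix $\varsigma,\vartheta\in(0,1]$. The Adagrad-like weights of \cite{GJT24} are any
numbers such that
\begin{equation}\label{weights}
\sqrt{\vartheta}\,v_{i,k}\le w_{i,k}\le v_{i,k},
\qquad\text{where}\qquad
v_{i,-1}=\sqrt{\varsigma},\quad
v_{i,k}=\sqrt{v_{i,k-1}^2+\chi_{i,k}^2}.
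\end{equation}
Thus $v_{i,k}^2=\varsigma+\sum_{j=0}^k\chi_{i,j}^2$, and our task is to bound the
$v_{i,k}$ independently of $k$. Let
\begin{equation}\label{constants}
\Gamma_0=f(x_0)-\flow,\qquad
\beta=\frac{2(\kB+L)}{\tau\vartheta},\qquad
\kappa_*=\frac32\left[\frac{\Gamma_0}{\tau}
  +n\beta\log\frac{3\beta}{\sqrt{\varsigma}}\right].
\end{equation}

\inbox{\begin{theorem}\label{main-t}
Let AS.1--AS.3 and AS.5 hold, and let \al{ASTR1B} be run on \eqref{problem} with
weights satisfying \eqref{weights}. Then, for every $k\ge0$,
\begin{equation}\label{main}
\sum_{i=1}^n v_{i,k}\le\kappa_*
\qquad\text{and}\qquad
\average_{j\in\{0,\dots,k\}}\ \sum_{i=1}^n\chi_{i,j}^2\le\frac{\kappa_*^2}{k+1}.
\end{equation}
\end{theorem}}

\begin{proof}
We bound both terms of \eqref{descent} by increments. Fix $i$ and $j$, and let
$t=\chi_{i,j}/v_{i,j}$. By \eqref{weights}, $0\le t\le1$ and
$t\le\Delta_{i,j}\le t/\sqrt{\vartheta}$. Therefore
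$\min[\Delta_{i,j},r_{i,j}]\ge t\min[1,r_{i,j}]$, and multiplying by $|g_{i,j}|$ gives
\begin{equation}\label{gain}
-g_{i,j}s_{i,j}^L\ \ge\ t\,\chi_{i,j}
=\frac{v_{i,j}^2-v_{i,j-1}^2}{v_{i,j}}\ \ge\ v_{i,j}-v_{i,j-1}.
\end{equation}
Since $\log y\le y-1$ for $y>0$, we also have
\begin{equation}\label{loss}
\vartheta\Delta_{i,j}^2\ \le\ t^2
=1-\frac{v_{i,j-1}^2}{v_{i,j}^2}\ \le\ 2\log\frac{v_{i,j}}{v_{i,j-1}}.
\end{equation}
With these two bounds, Lemma~\ref{descent-l} yields
\begin{equation}\label{potential}
\sum_{i=1}^n\left[v_{i,j}-v_{i,j-1}-\beta\log\frac{v_{i,j}}{v_{i,j-1}}\right]
\le\frac{f(x_j)-f(x_{j+1})}{\tau}.
\end{equation}
Both sides telescope. Summing over $j=0,\dots,k$ and applying AS.3 at
$x_{k+1}\in\calF$, we find
\[
\sum_{i=1}^n\left[v_{i,k}-\sqrt{\varsigma}
  -\beta\log\frac{v_{i,k}}{\sqrt{\varsigma}}\right]\le\frac{\Gamma_0}{\tau}.
\]
Now $\log y\le y-1$ at $y=v_{i,k}/(3\beta)$, together with
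$\sqrt{\varsigma}\le1\le\beta$, shows that
\[
\sqrt{\varsigma}+\beta\log\frac{v_{i,k}}{\sqrt{\varsigma}}
\le\frac{v_{i,k}}{3}+\beta\log\frac{3\beta}{\sqrt{\varsigma}}.
\]
The last two displays give $\sum_iv_{i,k}\le\kappa_*$. The second part of
\eqref{main} follows because
$\sum_{j=0}^k\sum_i\chi_{i,j}^2\le\sum_iv_{i,k}^2\le\big(\sum_iv_{i,k}\big)^2$.
\end{proof}

To recover \cite[Theorem~3.1]{GJT24} exactly as it is stated, it remains to compare
two constants. The original one involves the lower branch $W_{-1}$ of the Lambert
function. We only need its definition: for $R\ge e$, $|W_{-1}(-1/R)|$ is the solution
$\omega\ge1$ of $e^\omega=R\,\omega$.

\inbox{\begin{corollary}\label{orig-c}
Define
\[
\kadag=\max\left\{\varsigma,\
\frac12e^{\frac{2\Gamma_0\vartheta}{n(\kB+L)}},\
\frac{\varsigma R^2}{2}\left|W_{-1}\!\left(-\frac1R\right)\right|^2\right\},
\quad\text{where}\quad
R=\frac{8n\kB(\kB+L)}{\tau\varsigma\vartheta^{5/2}}.
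\]
Then $\kappa_*^2\le\varsigma\,\kadag$. In particular, under the hypotheses of
Theorem~\ref{main-t},
\[
\average_{j\in\{0,\dots,k\}}\ \sum_{i=1}^n\chi_{i,j}^2\le\frac{\kadag}{k+1}
\qquad(k\ge0).
\]
\end{corollary}}

\begin{proof}
Note that $R\ge4n\beta/\varsigma\ge8$, and let $\omega=|W_{-1}(-1/R)|$ and
$z=\sqrt{2\kadag/\varsigma}$. The third term of the maximum gives
$z\ge R\,\omega=e^\omega$. Hence $z\ge R\ge3\beta/\sqrt{\varsigma}$ and, since
$y/\log y$ increases for $y\ge e$, also $z/\log z\ge e^\omega/\omega=R$. The second
term gives $z^2\ge e^{4\Gamma_0/(n\tau\beta)}$, that is
$\Gamma_0/\tau\le\half n\beta\log z$. Therefore
\[
\kappa_*\le\frac94\,n\beta\log z\le\frac94\,\frac{n\beta}{R}\,z
\le\frac{9}{16}\,\varsigma z,
\]
and $\kappa_*^2\le\frac{81}{128}\,\varsigma\,\kadag$.
\end{proof}

Inequality \eqref{potential} summarizes the mechanism. It says that the quantity
\[
f(x_{k+1})+\tau\sum_{i=1}^n\big(v_{i,k}-\beta\log v_{i,k}\big)
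\]
never increases with $k$, although $f$ itself may. As $f$ is bounded below and
$v-\beta\log v$ is bounded below and tends to infinity with $v$, the weights must
stay bounded.

Theorem~\ref{main-t} implies that $\|\chi_k\|>\epsilon$ for at most
$\kappa_*^2\epsilon^{-2}$ indices $k$. The rate in $k$ is essentially sharp
\cite[Theorem~3.2]{GJT24}. As for the constant, $\kappa_*^2$ is quadratic in
$\Gamma_0$, like the corresponding constant in \cite{BGMT26}, whereas $\kadag$ is
exponential. Both of those constants grow like a power of $1/\varsigma$, while
$\kappa_*$ depends on $\varsigma$ only through a logarithm.

\section{A projected-gradient variant}\label{proj-s}

The papers \cite{BGMT26,GJKT26} also measure criticality by
$\|P_\calF(x_k-g_k)-x_k\|$, where $P_\calF$ is the projection onto $\calF$. The
corresponding algorithm, called \al{ASTR1B}$_d$ in \cite{GJKT26}, is obtained by
using
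\begin{equation}\label{proj}
\pi_{i,k}=\min\big[|g_{i,k}|,r_{i,k}\big]
\qquad\text{and}\qquad
s_{i,k}^L=-\sgn(g_{i,k})\min[\Delta_{i,k},\pi_{i,k}]
\end{equation}
in place of $\chi_{i,k}$ and \eqref{sL-def}, both in Algorithm~2.1 and in
\eqref{weights}. The Cauchy decrease is not needed for this variant either.

\inbox{\begin{theorem}\label{proj-t}
Theorem~\ref{main-t} holds for the variant \eqref{proj}, with $\pi_{i,j}$ in place of
$\chi_{i,j}$ and with $\tau\sqrt{\varsigma}$ in place of $\tau$ in
\eqref{constants}.
\end{theorem}}

\begin{proof}
We still have $g_j^Ts_j^L\le0$ and $|s^L_{i,j}|\le\Delta_{i,j}$, so
Lemma~\ref{descent-l} is unchanged, as is \eqref{loss}. Since
$|g_{i,j}|\ge\pi_{i,j}$ and $\min[1,v_{i,j}]\ge\sqrt{\varsigma}$, inequality
\eqref{gain} becomes
\[
-g_{i,j}s_{i,j}^L
\ge\pi_{i,j}\min\left[\frac{\pi_{i,j}}{v_{i,j}},\pi_{i,j}\right]
\ge\sqrt{\varsigma}\,\frac{\pi_{i,j}^2}{v_{i,j}}
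\ge\sqrt{\varsigma}\,(v_{i,j}-v_{i,j-1}).
\]
This gives \eqref{potential} with $\tau\sqrt{\varsigma}$ in place of $\tau$, also in
the definition of $\beta$. The rest of the proof is the same.
\end{proof}

The algorithm of \cite{BGMT26} with exact gradients is the case $\vartheta=1$, except
that it allows $|s_{i,k}|\le\kappa_s\Delta_{i,k}$ for some $\kappa_s\ge1$. This only
multiplies the last term of \eqref{descent}, and hence $\beta$, by $\kappa_s^2$.

\section{Conclusions}\label{concl-s}

We have proved the complexity theorem of \cite{GJT24} for Adagrad with bounds and
curvature, under its original hypotheses and with a smaller constant. The proof makes
no estimate of the Cauchy decrease. Its only analytic ingredients are the quadratic
upper bound on a function with Lipschitz gradient and the inequality $\log y\le y-1$.

We have not considered the diminishing-stepsize weights of \cite[Section~4]{GJT24},
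nor the noisy gradients of \cite{BGMT26}. Since Lemma~\ref{descent-l} holds for
arbitrary positive weights, it may be of use in those settings too.

\end{document}
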